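\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A Short Proof of the Generalized Spectral Bound for Quasi-Twisted Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Luo, Ezerman, Ling and \"Ozkaya \cite{LELO} bounded the minimum distance of a quasi-cyclic code by combining several sets of eigenvalues, and \"Ozkaya \cite{O} carried this bound over to quasi-twisted codes. Both arguments analyze a stack of Kronecker products case by case. In this paper, the quasi-twisted bound is proved in one paragraph, directly from the definitions, by counting the nonzero rows of a codeword. No parity-check matrix, induction or case distinction is needed. The same count gives a closed formula for the optimized bound when the number of sets is at least the index of the code.
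\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}\label{intro}

The minimum distance of a cyclic or constacyclic code can be estimated from its zeros, as in the BCH, Hartmann-Tzeng (HT) and Roos bounds. For quasi-cyclic (QC) and quasi-twisted (QT) codes, the zeros are replaced by the eigenvalues of a polynomial generator matrix, and the resulting estimates are known as spectral bounds.

The first of these, of BCH type, is due to Semenov and Trifonov \cite{ST}, who built on the description of QC codes by Lally and Fitzpatrick \cite{LF}. Zeh and Ling \cite{LZ} obtained one of HT type. Ezerman et al.\ \cite{ELOT,ELLOT} treated QT codes and an arbitrary defining set bound. Luo et al.\ \cite[Theorem 3]{LELO} then showed how to combine $s$ defining set bounds for a QC code. The QT version of their result is the generalized spectral bound of \"Ozkaya \cite[Theorem 3.7]{O}. In the last two papers, the argument starts from the Semenov-Trifonov parity-check matrix and passes to a larger code checked by a stack of Kronecker products. That code is handled by four cases in \cite{LELO}, and by an induction on $s$ with further cases in \cite{O}.

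In this paper, we prove the generalized spectral bound, under the hypotheses of \cite{O}, without these steps. The point is to fix the number $w$ of nonzero rows of a codeword first. This one integer tells us which term of the bound to use, and it supplies both factors of that term. It also leads to a closed formula for the best estimate obtainable from $s$ members of a given family of defining set bounds, when $s$ is at least the index of the code.

The ingredients of the proof are not new. Multiplying the rows of a codeword by a common eigenvector to obtain a constacyclic codeword is the mechanism behind all of the bounds above, including that of \cite{LELO}, which is the closest earlier work. For a single set of HT type, Zeh and Ling \cite{LZ} already did this without a parity-check matrix. Estimating a weight by the number of nonzero rows times the least weight of such a row is the idea of Lally's bound \cite{L}. Bounds of the same shape are also known for generalized tensor product codes \cite{IF,HYS}. Our contribution is the arrangement of the argument around $w$, together with the closed formula.

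Section \ref{basics} fixes the definitions. Section \ref{bound sect} gives the proof and then the closed formula. Section \ref{res sect} contains two examples and a comparison with the earlier proofs.

\section{Background}\label{basics}

Our notation is that of \cite{O}. Let $\Fq$ be the field with $q$ elements, let $\lambda\in\Fq\setminus\{0\}$, and let $m,\ell$ be positive integers with $\gcd(m,q)=1$. We write $\wt$ for the Hamming weight and $d(\cdot)$ for the minimum distance. The zero code has distance $\infty$, and a product with a factor $\infty$ equals $\infty$.

\subsection{Constacyclic codes}\hfill

Let $\F$ be the splitting field of $x^m-\lambda$ over $\Fq$ and let $\Omega\subseteq\F$ be the set of its roots. We identify $\F^m$ with the polynomials of degree less than $m$. The $\lambda$-constacyclic code over $\F$ with {\it zero set} $P\subseteq\Omega$ is
\[
D_P:=\{f(x)\in\F[x] : \deg f<m \mbox{ and } f(\beta)=0 \mbox{ for all } \beta\in P\}.
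\]
A {\it defining set bound} is a pair $(P,d_P)$, where $d_P$ is a positive integer or $\infty$, such that $d(D_P)\geq d_P$. In other words, the only element of $D_P$ with fewer than $d_P$ nonzero coefficients is $0$. The BCH, HT and Roos bounds provide such pairs.

\subsection{Quasi-twisted codes}\hfill

We write a vector $\mathbf{c}\in\Fq^{m\ell}$ as an $m\times\ell$ array with rows $\mathbf{c}_0,\ldots,\mathbf{c}_{m-1}\in\Fq^\ell$, and we put
\[
\mathbf{c}(x):=\mathbf{c}_0+\mathbf{c}_1x+\cdots+\mathbf{c}_{m-1}x^{m-1}\in\Fq[x]^\ell .
\]
A linear code $C\subseteq\Fq^{m\ell}$ is a {\it $\lambda$-QT code of index $\ell$} if it is closed under the map
$(\mathbf{c}_0,\ldots,\mathbf{c}_{m-1})\mapsto(\lambda\mathbf{c}_{m-1},\mathbf{c}_0,\ldots,\mathbf{c}_{m-2})$.
We do not need $\ell$ to be minimal. This map is multiplication by $x$ modulo $x^m-\lambda$, so
\[
\widetilde{C}:=\{\mathbf{c}(x):\mathbf{c}\in C\}+(x^m-\lambda)\Fq[x]^\ell
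\]
is a submodule of $\Fq[x]^\ell$. It is free of rank $\ell$, because $\Fq[x]$ is a principal ideal domain. Let $\widetilde{G}(x)$ be an $\ell\times\ell$ matrix whose rows form a basis of $\widetilde{C}$, for instance the triangular one used in \cite{LF,O}. Then every $\mathbf{c}\in C$ satisfies
\begin{equation}\label{gen}
\mathbf{c}(x)=\mathbf{a}(x)\widetilde{G}(x)\quad\mbox{for some }\mathbf{a}(x)\in\Fq[x]^\ell .
\end{equation}

\subsection{Spectral theory for QT codes}\hfill

The {\it eigenvalues} of $C$ are the roots of $\det\widetilde{G}(x)$. They form a subset $\overline{\Omega}$ of $\Omega$, since $(x^m-\lambda)I_\ell$ is a left multiple of $\widetilde{G}(x)$.

\begin{defn}
The {\it common eigenspace} and the {\it eigencode} of a nonempty set $P\subseteq\overline{\Omega}$ are
\begin{align*}
\mathcal{V}_P&:=\{\mathbf{v}\in\F^\ell : \widetilde{G}(\beta)\mathbf{v}^\top=\mathbf{0} \mbox{ for all }\beta\in P\},\\
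\mathbb{C}_P&:=\{\mathbf{u}\in\Fq^\ell : \mathbf{u}\mathbf{v}^\top=0 \mbox{ for all }\mathbf{v}\in\mathcal{V}_P\}.
\end{align*}
As in \cite{O}, we set $\mathcal{V}_\emptyset:=\{\mathbf{0}\}$ and $\mathbb{C}_\emptyset:=\Fq^\ell$. An empty intersection of eigencodes means $\Fq^\ell$, which has distance $1$.
\end{defn}

\section{Generalized spectral bound for quasi-twisted codes}\label{bound sect}

The following is the main theorem of \cite{O}.

\begin{thm}[{\cite[Theorem 3.7]{O}}]\label{main}
Let $C\subseteq\Fq^{m\ell}$ be a $\lambda$-QT code of index $\ell$. If $(P_1,d_{P_1}),\ldots,(P_s,d_{P_s})$ are defining set bounds with $P_i\subseteq\overline{\Omega}$ for all $i$ and $d_{P_1}\geq\cdots\geq d_{P_s}$, then
\begin{equation}\label{bound}
d(C)\geq\min\left\{d_{P_1},\ d_{P_2}\,d(\mathbb{C}_{P_1}),\ \ldots,\ d_{P_s}\,d\Bigl(\bigcap_{i=1}^{s-1}\mathbb{C}_{P_i}\Bigr),\ d\Bigl(\bigcap_{i=1}^{s}\mathbb{C}_{P_i}\Bigr)\right\}.
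\end{equation}
\end{thm}

\begin{proof}
Let $\mathbf{c}\in C$ have exactly $w\geq1$ nonzero rows. Put $d_{P_{s+1}}:=1$ and take the least $j\in\{0,\ldots,s\}$ with $d_{P_{j+1}}\leq w$. For $1\leq i\leq j$ and $\mathbf{v}\in\mathcal{V}_{P_i}$, equation \eqref{gen} gives
\begin{equation}\label{key}
\sum_{k=0}^{m-1}(\mathbf{c}_k\mathbf{v}^\top)\,x^k=\mathbf{a}(x)\widetilde{G}(x)\mathbf{v}^\top .
\end{equation}
The right side vanishes on $P_i$ and the left side has at most $w<d_{P_i}$ nonzero coefficients, so all the coefficients $\mathbf{c}_k\mathbf{v}^\top$ are zero. Hence the $w$ nonzero rows of $\mathbf{c}$ lie in $\bigcap_{i=1}^j\mathbb{C}_{P_i}$, and
\[
\wt(\mathbf{c})\ \geq\ w\,d\Bigl(\bigcap_{i=1}^j\mathbb{C}_{P_i}\Bigr)\ \geq\ d_{P_{j+1}}\,d\Bigl(\bigcap_{i=1}^j\mathbb{C}_{P_i}\Bigr),
\]
which is one of the terms in \eqref{bound}.
\end{proof}

\begin{rem}
The choice $s=1$ gives the bound $d(C)\geq\min\{d_P,d(\mathbb{C}_P)\}$ of \cite[Theorem 13]{ELLOT}. The situations $\overline{\Omega}=\emptyset$, $P_i=\Omega$ and $\mathcal{V}_{P_i}=\{\mathbf{0}\}$, which are discussed separately in \cite{O}, are covered by the proof as written. The ordering of the $d_{P_i}$ was not used.
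\end{rem}

The rest of this section is a by-product of counting rows. Let $\mathcal{B}$ be a finite nonempty family of defining set bounds $(P,d_P)$ with $P\subseteq\overline{\Omega}$. Following the convention of \cite{O}, we assume that $(\Omega,\infty)\in\mathcal{B}$ if $\overline{\Omega}=\Omega$. The optimized estimate $d_{Spec}(\mathcal{B},s)$ of \cite{LELO,O} is the largest value of the right side of \eqref{bound} over all lists of $s$ members of $\mathcal{B}$ with $d_{P_1}\geq\cdots\geq d_{P_s}$, repetitions being allowed. For $w\geq1$, define
\[
\mathbb{C}^{(w)}:=\bigcap_{(P,d_P)\in\mathcal{B},\ d_P>w}\mathbb{C}_P .
\]

\begin{prop}\label{closed}
For a $\lambda$-QT code of length $m\ell$ and index $\ell$, a family $\mathcal{B}$ as above and any $s\geq1$, we have
\[
d_{Spec}(\mathcal{B},s)\leq\min_{1\leq w\leq m} w\,d(\mathbb{C}^{(w)}),
\]
with equality whenever $s\geq\ell$.
\end{prop}

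\begin{proof}
For an ordered list, the right side of \eqref{bound} equals
\begin{equation}\label{wform}
\min_{w\geq1}\ w\,d\Bigl(\bigcap_{i\,:\,d_{P_i}>w}\mathbb{C}_{P_i}\Bigr).
\end{equation}
Indeed, given $w$, choose $j$ as in the proof of Theorem \ref{main}. The indices with $d_{P_i}>w$ are exactly $1,\ldots,j$, so the term of \eqref{wform} at $w$ is at least $d_{P_{j+1}}d(\bigcap_{i\leq j}\mathbb{C}_{P_i})$. Conversely, given $j$ with $d_{P_{j+1}}$ finite, take $w=d_{P_{j+1}}$. The indices with $d_{P_i}>w$ are among $1,\ldots,j$, so the term at $w$ is at most $d_{P_{j+1}}d(\bigcap_{i\leq j}\mathbb{C}_{P_i})$.

The intersection in \eqref{wform} contains $\mathbb{C}^{(w)}$, so $d_{Spec}(\mathcal{B},s)\leq\min_{w\geq1}w\,d(\mathbb{C}^{(w)})$. Now run through $\mathcal{B}$ in order of nonincreasing $d_P$, and keep a pair only if its eigencode strictly shrinks the intersection of the eigencodes kept so far. The dimension drops each time, so at most $\ell$ pairs are kept. For every $w$, the eigencodes of the kept pairs with $d_P>w$ intersect in $\mathbb{C}^{(w)}$. Any list that contains all the kept pairs therefore attains equality, and such a list exists when $s\geq\ell$.

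Finally, $d_P>m$ forces $D_P=\{0\}$, that is, $P=\Omega$. So for all $w\geq m$, the code $\mathbb{C}^{(w)}$ is $\mathbb{C}_\Omega$ if $\overline{\Omega}=\Omega$, and $\Fq^\ell$ otherwise. Hence the values $w>m$ may be omitted from the minimum.
\end{proof}

Once the eigencodes are known, the best estimate over all $s$ and all lists thus requires only the distances of $m$ nested codes of length $\ell$, and no search over lists.

\section{Examples and comparison results}\label{res sect}

We first apply the row count to the code of \cite[Example 4.1]{O}.

\begin{ex}\label{ex1}
Let $q=3$, $\lambda=2$, $(m,\ell)=(4,2)$ and
\[
\widetilde{G}(x)=\begin{pmatrix} g(x)&-g(x)\\ 0&x^4+1\end{pmatrix},\qquad g(x)=x^2+2x+2 .
\]
The roots of $g(x)$ form the set $Z=\{\alpha,\alpha^3\}$, where $\alpha\in\F_9$ has order $8$, and $(Z,3)$ is a BCH bound. We have $\mathcal{V}_Z=\F_9^2$, while $\mathcal{V}_\Omega$ is spanned by $(1,1)$. So $\mathbb{C}_Z=\{\mathbf{0}\}$ and $\mathbb{C}_\Omega$ is spanned by $(1,-1)$. For $\mathcal{B}=\{(\Omega,\infty),(Z,3)\}$, the values of $w\,d(\mathbb{C}^{(w)})$ at $w=1,2,3,4$ are $\infty,\infty,6,8$. Thus $d(C)\geq6$, and the codeword $(g(x),-g(x))$ has weight $6$.
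\end{ex}

The next example shows that the threshold $\ell$ in Proposition \ref{closed} cannot be lowered in general.

\begin{ex}
Let $\ell\geq2$, $q>\ell+1$, $m=q-1$ and $\lambda=1$. Take distinct nonzero $\beta_1,\ldots,\beta_\ell\in\Fq$ and let $\widetilde{G}(x)$ be diagonal with entries $x-\beta_1,\ldots,x-\beta_\ell$. Then $\mathbb{C}_{\{\beta_i\}}$ consists of the vectors whose $i^{\rm th}$ coordinate is zero, and $\mathbb{C}_P=\Fq^\ell$ if $|P|\neq1$. An intersection of fewer than $\ell$ eigencodes contains a vector of weight $1$, so \eqref{bound} gives only $1$ when $s<\ell$. The $\ell$ pairs $(\{\beta_i\},2)$ together give $2$, which is the minimum distance.
\end{ex}

We now compare the proof of Theorem \ref{main} with the earlier ones. Both \cite{LELO} and \cite{O} choose a parity-check matrix $A_i$ of $D_{P_i}$ and a basis matrix $B_i$ of $\mathcal{V}_{P_i}$, and stack the products $A_i\otimes B_i$ into a matrix $M$. They then appeal to the parity-check matrix of \cite{ST} to see that $M$ annihilates $C$. The identity \eqref{key} replaces this whole construction.

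In \cite{LELO}, which treats $\lambda=1$, a word is next classified by the set $X\subseteq\{1,\ldots,s\}$ of those $i$ for which $\mathbb{C}_{P_i}$ contains all of its rows. Four cases are distinguished according to $|X|$. They produce intermediate estimates indexed by subsets, which must then be compared with the terms of \eqref{bound}. In our proof, $X$ is never determined. It is enough that $X$ contains $\{1,\ldots,j\}$, and $j$ is read off from $w$.

In \cite{O}, the argument continues with the largest number $n_M$ such that any $n_M$ columns of $M$ are independent. It is estimated by induction in \cite[Proposition 3.6]{O}, which for $s=2$ reads
\[
n_M\geq\min\{n_{A_1},\ n_{A_2}n_{B_1},\ n_{B_{1+2}}\},
\]
where $B_{1+2}$ is $B_1$ stacked on $B_2$. A parity-check matrix $A$ defines a code of distance $n_A+1$, so this inequality, as stated, has each factor one smaller than \eqref{bound} requires. In Example \ref{ex1} it gives $n_M\geq\min\{4,\,2\cdot1,\,2\}=2$, hence $d(C)\geq3$ rather than $6$. The proof in Section \ref{bound sect} yields the full products, and so confirms the theorem exactly as it is stated in \cite{O}.

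\end{document}
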